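# When a Weak Regime Forecast Is Worth Perfect Foresight: Robust CVaR Portfolios Under Committed Regime-Switching Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A regime-switching ambiguity set puts a Wasserstein ball around the return law of each regime and mixes the balls with transition probabilities. Solving the robust conditional value-at-risk (CVaR) problem afresh each period lets the worst-case law of a regime depend on the preceding regime, which the underlying Markov model forbids. We ask what changes when nature must commit to one law per regime. ***Methodology/Results:*** Regimes are observed and the transition matrix is given. Suppose the balls have order $p>1$, an $\ell_m$ ground norm with $m<\infty$, and a common radius, and the equally weighted portfolio is strictly feasible. Beyond a finite radius, every nonsingular transition matrix then gives *exactly* the worst-case CVaR attainable with advance knowledge of the next regime. For a chain with persistence $\lambda$, a radius of order $1/\lambda$ suffices, whereas the period-by-period model never certifies more than a fraction $\lambda$ of the value of foresight. At order one the identity can fail, but under a quantile condition it holds for the CVaR of the realized track record. At order one we also solve for the worst case in closed form and find the sharp factor lost by period-by-period long-only portfolios. ***Managerial implications:*** Under these conditions, an investor who trusts the transition matrix should respond to a weaker forecast with larger regime bets.

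**Keywords:** regime-switching ambiguity • nonrectangular uncertainty • value of information • portfolio selection

## 1. Introduction

Regime-based investing rests on two premises: each state of the economy has its own return distribution, and today's state carries information about tomorrow's. The distributions must be estimated from short histories, and the information is often weak. It therefore seems prudent to make small regime bets, and to shrink them further as the forecast deteriorates.

Pun, Wang, and Yan (2023) give a model for this situation. They surround each regime's empirical distribution with a Wasserstein ball, mix the balls using the current row of the transition matrix, and minimize worst-case CVaR. The same balls appear in every row, but the worst case is computed for each row separately. Nature may thus use one law for a recession that follows a boom and another for a recession that follows a recession. In the market being modeled, a recession has only one law.

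We ask how much a regime forecast is worth when nature must respect this restriction. We call the resulting ambiguity *committed*. Our contributions are threefold.

First, for the order-one balls used by Pun et al., we compute the committed objective exactly (Theorem 1). For long-only portfolios, the norm penalty falls on the average portfolio *with which each regime is entered*. History-dependent policies bring no further gain.

Second, in the same long-only setting, we determine the worst factor by which period-by-period optimization overpays for robustness (Theorem 2). With an $\ell_1$ norm and equal radii, it is the reciprocal of the minimax probability of guessing the previous regime from the current one.

Third, and mainly, we show that a weak forecast can be as good as a perfect one. For order $p>1$, a sufficiently large common radius, and a mild condition on the norm and constraints, any nonsingular transition matrix attains the perfect-foresight value (Theorem 3). No assumption on the return samples is needed. We show that nonsingularity, the restriction $p>1$, and the order of the radius cannot be relaxed in general (Proposition 2). We also give an order-one counterpart (Theorem 4) and a comparison at arbitrary radii (Proposition 3).

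Section 2 discusses earlier work. Section 3 develops the model, Section 4 treats foresight, Section 5 solves an example, and Section 6 concludes. Proofs are in the appendices.

We write $[K]=\{1,\dots,K\}$, $t^+=\max\{t,0\}$, $\mathbf 1$ for a vector of ones, and $\delta_a$ for a unit mass at $a$. The symbol $\|\cdot\|$ denotes the $\ell_m$ norm, $1\le m\le\infty$, and $\|\cdot\|_*$ its dual. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For $p>1$, $p^*=p/(p-1)$.

## 2. Related Works

### 2.1. Distributionally Robust Optimization

We use Wasserstein duality (Esfahani and Kuhn 2018, Blanchet and Murthy 2019, Gao and Kleywegt 2023). Over a single ball, the worst-case CVaR of one portfolio is its nominal CVaR plus a norm penalty, and large radii lead to equal weights (Pflug et al. 2012, Kuhn et al. 2025). Pun et al. (2023), building on Chen et al. (2020), extend both facts to mixtures of order-one balls. Our problem differs in that several portfolios face the same balls.

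### 2.2. Optimization Under Time-Varying Uncertainty

Allowing nature to choose separately at each state or date is known as rectangularity, and it can be conservative (Wiesemann et al. 2013, Xin and Goldberg 2021). Goyal and Grand-Clément (2023) study transition kernels that mix shared uncertain factors. Gadot et al. (2024) show that coupled reward uncertainty penalizes visitation frequencies, which is the closest antecedent of the averaging in Theorem 1. Kharitenko et al. (2025) require independent draws from one law in a Wasserstein ball and construct convex relaxations. These works concern formulation and solution methods. Our main concern is the effect of commitment on the value of a forecast.

### 2.3. The Value of Information

Radner and Stiglitz (1984) show that, under regularity conditions, a little information has zero marginal value. Their envelope argument gives part (a) of our Proposition 3 its second statement. Under ambiguity, ex ante optimization respects Blackwell's ordering (Li and Zhou 2016), while optimization after conditioning need not (see Lim 2026).

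Inverting a matrix of conditional probabilities is an established device. Crémer and McLean (1988) use it to extract full surplus from weakly correlated, risk-neutral bidders, and Natarajan et al. (2013) use it to correct noisy labels. Both arguments rely on linearity. CVaR is nonlinear in both the portfolio and the distribution, so the noise created by inversion should be costly. Our new step is to show that a Wasserstein worst case of order $p>1$ removes this cost exactly (Lemma 1). To our knowledge, neither this effect nor the resulting identity has been reported.

## 3. Portfolio Optimization with Committed Regime-Switching Ambiguity

### 3.1. Preliminaries

There are $I\ge2$ assets. Portfolios lie in a nonempty bounded polyhedron $\mathcal X\subset\{x:\mathbf 1'x=1\}$. Fix $\eta\in(0,1)$ and put $\alpha=1-\eta$. For a return law $P$,

$$
\mathrm{CVaR}^P(x)=\min_{v\in\mathbb R}\Big\{v+\frac1\alpha\mathbb E^P(-x'r-v)^+\Big\}. \tag{1}
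$$

The minimizers are exactly the $\eta$-quantiles of the loss $-x'r$ (Rockafellar and Uryasev 2002). By (1), CVaR is convex in $x$ and concave in $P$.

Regime $k\in[K]$ has samples $r_{nk}$, $n\in[N_k]$, with empirical law $\hat P_k$. For $p\in[1,\infty)$ and $\theta_k>0$, the ball $\mathcal B_k$ consists of the laws on $\mathbb R^I$ that can be coupled with $\hat P_k$ so that $\mathbb E\|r-\hat r\|^p\le\theta_k^p$. Pun et al. define their set for a general transport cost and analyze $p=1$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the samples, $\mathcal X$, $\eta$, $p$, and $m$. They may change from line to line.

### 3.2. Committed Ambiguity Set

The observed regime $s_t$ is a Markov chain with a given transition matrix $A=(a_{jk})$, whose rows are $a_j$. Given the regimes, returns are independent and $r_t\sim P_{s_t}$, where $P=(P_1,\dots,P_K)\in\mathcal B:=\prod_k\mathcal B_k$. In regime $j$, the next return has law $P^j=\sum_ka_{jk}P_k$. We define $\hat P^j$ likewise.

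For a horizon $T$, let

$$
\mu_j=\frac1T\sum_{t=0}^{T-1}\Pr(s_t=j),\qquad \nu_k=\sum_j\mu_ja_{jk},\qquad b_{kj}=\frac{\mu_ja_{jk}}{\nu_k}.
$$

We assume that $\mu$ and $\nu$ are positive. The stochastic matrix $B=(b_{kj})$ runs the chain backward. It is nonsingular exactly when $A$ is.

A *regime policy* $x=(x_1,\dots,x_K)\in\mathcal X^K$ holds $x_j$ after observing regime $j$. Its period-by-period and committed risks are

$$
J^{\rm per}(x)=\sum_j\mu_j\sup_{P\in\mathcal B}\mathrm{CVaR}^{P^j}(x_j),\qquad
J(x)=\sup_{P\in\mathcal B}\sum_j\mu_j\mathrm{CVaR}^{P^j}(x_j).
$$

Let $V^{\rm per}$ and $V$ be their minima. Minimizing $J^{\rm per}$ amounts to solving problem (11) of Pun et al. for each row of $A$. If $A$ is correct and each true regime law lies in its ball, the smaller quantity $J(x)$ already bounds the true average CVaR.

A *history-dependent policy* chooses $\xi_t\in\mathcal X$ from all regimes and returns observed up to time $t$. Its committed risk is

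$$
\sup_{P\in\mathcal B}\frac1T\sum_{t=0}^{T-1}\mathbb E^P\big[\mathrm{CVaR}^{P^{s_t}}(\xi_t)\big].
$$

To define two benchmarks, put

$$
H(w)=\min_{y\in\mathcal X}\sup_{P\in\mathcal B}\mathrm{CVaR}^{\sum_kw_kP_k}(y),
$$

so that $V^{\rm per}=\sum_j\mu_jH(a_j)$. An investor with no forecast obtains $V^0=H(\nu)$. An investor with *perfect foresight*, who sees the next regime before trading, obtains $V^{\rm f}=\sum_k\nu_kH(\delta_k)$. Commitment affects neither benchmark, because in both cases each ball faces only one portfolio. We call $V^0-V^{\rm f}$ the *value of foresight*.

### 3.3. Reformulation

Attach a threshold $v_j$ to each portfolio and write $z_j=(x_j,v_j)$. The backward averages are

$$
(Bz)_k=\sum_jb_{kj}z_j=:(y_k,u_k).
$$

For $\tau>0$, let $\psi_\tau(t)=\tau^{1-p^*}t^{p^*}/p^*$ if $p>1$. If $p=1$, let $\psi_\tau(t)$ be $0$ for $t\le\tau$ and $+\infty$ otherwise. For $S\subseteq[K]$, define

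$$
g_{nk}^\tau(S)=\sum_{j\in S}b_{kj}(-x_j'r_{nk}-v_j)+\psi_\tau\Big(\Big\|\sum_{j\in S}b_{kj}x_j\Big\|_*\Big),
$$

and set

$$
\Phi(z)=\sum_k\nu_k\Big[u_k+\frac1\alpha\inf_{\tau>0}\Big\{\frac{\tau\theta_k^p}{p}+\frac1{N_k}\sum_n\max_{S\subseteq[K]}g^\tau_{nk}(S)\Big\}\Big], \tag{2}
$$

$$
F_k(y,u)=u+\frac1\alpha\inf_{\tau>0}\Big\{\frac{\tau\theta_k^p}{p}+\frac1{N_k}\sum_n\big(-y'r_{nk}-u+\psi_\tau(\|y\|_*)\big)^+\Big\}. \tag{3}
$$

Restricting $S$ in (2) to $\emptyset$ and $[K]$ gives

$$
\Phi(z)\ge\sum_k\nu_kF_k((Bz)_k). \tag{4}
$$

**Proposition 1.** *The functions $\Phi$ and $F_k$ are finite and convex, and*

$$
J(x)=\min_{v\in\mathbb R^K}\Phi(x,v),\qquad H(w)=\min_{(y,u)\in\mathcal X\times\mathbb R}\sum_kw_kF_k(y,u).
$$

*These minima are attained at thresholds of absolute value at most $C(1+\max_k\theta_k)$. Moreover, $V^{\rm f}\le V\le V^{\rm per}\le V^0$.*

For $p=1$, put $\bar\theta_j=\sum_ka_{jk}\theta_k$ and $\hat J(x)=\sum_j\mu_j\mathrm{CVaR}^{\hat P^j}(x_j)$. Theorem 1 of Pun et al. gives

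$$
J^{\rm per}(x)=\hat J(x)+\frac1\alpha\sum_j\mu_j\bar\theta_j\|x_j\|_*. \tag{5}
$$

Commitment moves an average inside the norm.

**Theorem 1.** *If $p=1$, then*

$$
J(x)=\hat J(x)+\frac1\alpha\sum_k\nu_k\theta_k\max_{S\subseteq[K]}\Big\|\sum_{j\in S}b_{kj}x_j\Big\|_*. \tag{6}
$$

*For long-only policies the maximum equals $\|(Bx)_k\|_*$. For every horizon, no history-dependent policy has committed risk below $V$.*

The long-only problem is therefore a polynomial-size linear program when $m=1$ and a second-order cone program when $m=2$. Individual holdings may be concentrated without penalty, provided that each regime is entered with a diversified portfolio on average.

### 3.4. The Cost of Optimizing Period by Period

Let $\hat V=\min\hat J$. The difference $J(x)-\hat V$ is what the policy $x$ pays for ambiguity. Define

$$
\kappa=\max_{w\ge0,\ w\ne0}\ \frac{\sum_jw_j\bar\theta_j}{\sum_k\theta_k\|(w_ja_{jk})_{j\in[K]}\|_*}. \tag{7}
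$$

**Theorem 2** (Sharp Overpayment Factor). *Let $p=1$ and $\mathcal X\subset\mathbb R^I_+$. Every minimizer $x^{\rm per}$ of $J^{\rm per}$ satisfies*

$$
J(x^{\rm per})-\hat V\le V^{\rm per}-\hat V\le\kappa\,(V-\hat V).
$$

*Suppose that $m<\infty$, $\eta$ is rational, and the rows of $A$ are distinct. Then for each $\kappa'<\kappa$ there are a number of assets and a set of samples, with $\mathcal X$ the simplex, for which every such minimizer satisfies $J(x^{\rm per})-\hat V>\kappa'(V-\hat V)$.*

**Remark 1.** We always have $1\le\kappa\le K^{1/m}$. For $m=1$ and equal radii, $1/\kappa$ is the minimum of $\sum_k\max_jw_ja_{jk}$ over priors $w$. This is the probability of guessing the previous regime under the least favorable prior. The matrix in Example 1 of Pun et al., with rows $(0.2,0.8)$ and $(0.6,0.4)$, then has $\kappa=3/2$.

## 4. Attaining Perfect Foresight: Algorithm and Theoretical Analysis

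Let $e=\mathbf 1/I$ be the equally weighted portfolio. Interiors are taken relative to the budget hyperplane.

**Assumption 1.** *The radii equal a common value $\theta$, the norm has $m<\infty$, and $e$ is interior to $\mathcal X$.*

A common radius is also the choice made in the experiments of Pun et al. The no-shorting simplex satisfies the last condition.

### 4.1. Algorithm

We first compute what an investor with foresight would hold. We then choose portfolios that reproduce those holdings on average.

**Algorithm 1** (Backward Inversion)

**Input:** Regime samples, radius $\theta$, and a nonsingular backward matrix $B$.

1. For each $k$, find
$$
y_k\in\arg\min_{y\in\mathcal X}\big\{\mathrm{CVaR}^{\hat P_k}(y)+\theta\alpha^{-1/p}\|y\|_*\big\}. \tag{8}
$$
2. Solve $\sum_jb_{kj}x_j=y_k$, $k\in[K]$.

**Output:** The regime policy $x=B^{-1}y$.

### 4.2. Theoretical Analysis

**Theorem 3** (Attainment of Foresight). *Let $p>1$ and let Assumption 1 hold. There is a constant $C$, independent of the Markov chain, such that if $A$ is nonsingular and $\theta\ge C\|B^{-1}\|_\infty$, then the output $x$ of Algorithm 1 is feasible and*

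$$
J(x)=V=V^{\rm f}.
$$

*In this case no history-dependent policy has smaller committed risk.*

The idea is as follows. When $p>1$, nature either leaves a sample in place or moves its loss well past the threshold. This empties a band of losses around the threshold, with width proportional to the radius. Portfolios whose losses differ by less than this width agree on which outcomes form the tail. The hinge in (1) then acts linearly across them, and only their backward averages matter.

To make this precise, define the dispersion

$$
D(z)=2pI^{1/m}\max_{i,j}\max\Big\{\|x_i-x_j\|_*,\ \max_{k,n}\frac{p^*}{\theta_k}\big|(x_i-x_j)'r_{nk}+v_i-v_j\big|\Big\}.
$$

**Lemma 1** (Small Dispersion Is Free). *Let $p>1$, with arbitrary $m$, radii, and transition matrix. If $z\in(\mathcal X\times\mathbb R)^K$ and $D(z)\le1$, then (4) holds with equality.*

**Remark 2.** Theorem 3 does not rely on arbitrarily large losses. The worst case behind (8) moves the nominal tail a distance $\theta\alpha^{-1/p}$. Suppose returns are restricted to a set containing all points within that distance of the samples. Then $V^{\rm f}$ is unchanged, $V$ cannot increase, and $V\ge V^{\rm f}$ still holds. The identity therefore survives.

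**4.2.1. Sharpness.** To vary the quality of the forecast, fix a positive probability vector $\pi$ and consider the stationary chain

$$
A_\lambda=\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1\pi',\qquad \mu=\nu=\pi,\qquad 0<\lambda\le1. \tag{9}
$$

We call $\lambda$ its *persistence*. Here $B=A_\lambda$ and $\|B^{-1}\|_\infty\le2/\lambda$, so Theorem 3 applies once $\lambda\theta\ge2C$. Neither $V^0$ nor $V^{\rm f}$ depends on $\lambda$.

**Proposition 2.** *Let Assumption 1 hold.*

*(a) Let $p>1$, and suppose that the loss $-e'r$ has no common $\eta$-quantile under two of the laws $\hat P_k$. For the chain (9) and $\theta\ge C$, the identity $V=V^{\rm f}$ requires $\lambda\theta\ge c$.*

*(b) If $p>1$ and $A$ is singular, there are samples for which $V>V^{\rm f}$ at every radius.*

*(c) If $p=1$ and some row of $A$ has two positive entries, there are samples for which $V>V^{\rm f}$ at every radius.*

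Under the hypothesis of (a), the critical persistence has exact order $1/\theta$. Taking $\lambda$ small also shows that $V^0>V^{\rm f}$ at all large radii. The foresight attained in Theorem 3 then has strictly positive value.

**4.2.2. Order-One Balls.** At order one, nature need not open a band around the threshold, but the data can supply one. The *track-record CVaR* of a policy is the CVaR of its loss in a period drawn uniformly from the horizon. This is the quantity that a backtest estimates. Let $\bar V$ be its least committed worst-case value over regime policies. Let $\bar V^{\rm f}$ be the corresponding value when the portfolio is a function of the next regime.

**Theorem 4.** *Let $p=1$ and let Assumption 1 hold. Suppose that some $v_0$, different from every sample loss $-e'r_{nk}$, satisfies*

$$
\sum_k\nu_k\hat P_k(-e'r>v_0)=\alpha. \tag{10}
$$

*If $A$ is nonsingular and $\theta\ge C\|B^{-1}\|_\infty$, then $\bar V=\bar V^{\rm f}$. Here $C$ may also depend on $\nu$ and $v_0$.*

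Such a $v_0$ exists if $\nu_k=N_k/N$ with $N=\sum_kN_k$, the sample losses are distinct, and $\alpha N$ is an integer. Ten years of monthly data at $\eta=0.95$ give $\alpha N=6$.

**4.2.3. Arbitrary Radii.** The two models also differ when the radii are small.

**Proposition 3.** *Consider the chain (9), with any $m$ and any fixed positive radii.*

*(a) For every $p\ge1$,*

$$
V^0-V^{\rm per}\le\lambda\,(V^0-V^{\rm f}).
$$

*If $\sum_k\pi_kF_k$ has a unique minimizer on $\mathcal X\times\mathbb R$, then $V^0-V^{\rm per}=o(\lambda)$ as $\lambda\to0$.*

*(b) If $p>1$ and some portfolio attaining $V^0$ is interior to $\mathcal X$, there is $c_0>0$, independent of $\lambda$, such that*

$$
V^0-V\ge c_0\lambda\,(V^0-V^{\rm f}).
$$

When both hypotheses hold and foresight has value, a weak forecast has zero marginal value in the period-by-period model and positive marginal value under commitment.

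## 5. Case Study

A two-regime market can be solved in closed form. Take $K=I=2$, $p=1$, $m=2$, a common radius, no short sales, and the chain (9) with $\pi=(1/2,1/2)$. In either regime, returns are zero with probability $\eta$. Otherwise the assets lose $(L-g,L+g)$ in regime 1 and $(L+g,L-g)$ in regime 2, where $0<g<L$.

By symmetry and convexity, it suffices to consider $x_1=\big(\frac{1+t}2,\frac{1-t}2\big)$ and its mirror image $x_2$. With $h=\theta/(\alpha\sqrt2)$, formulas (5) and (6) become

$$
J^{\rm per}=L-g\lambda t+h\sqrt{1+t^2},\qquad J=L-g\lambda t+h\sqrt{1+\lambda^2t^2}.
$$

Table 1 gives the minimizers when $h^2\ge g^2(1+\lambda^{-2})$.

**Table 1.** Optimal Tilts and Values

| Model | Tilt $t$ | Optimal value minus $L$ |
|---|---|---|
| No forecast | $0$ | $h$ |
| Period by period | $\lambda g/\sqrt{h^2-\lambda^2g^2}$ | $\sqrt{h^2-\lambda^2g^2}$ |
| Committed | $g/\big(\lambda\sqrt{h^2-g^2}\big)$ | $\sqrt{h^2-g^2}$ |
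| Perfect foresight | $g/\sqrt{h^2-g^2}$ | $\sqrt{h^2-g^2}$ |

Foresight is attained even at order one here, because both regimes have a gap at the same quantile. As the forecast weakens within this range, the period-by-period tilt shrinks and the committed tilt grows.

If regimes repeat with probability $0.6$, then $\lambda=0.2$. For large $h$, the committed tilt is about 25 times the period-by-period tilt. The period-by-period model certifies about 4% of the value of foresight, and the committed model certifies all of it. That value is itself about $g^2/(2h)$, so it declines as the radius grows.

## 6. Conclusions

Requiring one return law per regime changes what robustness penalizes. For long-only portfolios at order one, the penalty applies to backward averages of the holdings, and ignoring this can cost the factor $\kappa$. At higher orders, the entire objective depends only on backward averages when dispersion is small. Under Assumption 1 and a large enough radius, a nonsingular transition matrix is then as useful as knowing the next regime.

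We have treated the transition matrix as known and omitted transaction costs. Inversion magnifies errors in that matrix and can increase trading, so both matter for implementation. We make no claim about empirical performance.

## Appendix A. Proofs for Section 3

We use two published results. The first is Wasserstein duality (Blanchet and Murthy 2019, Gao and Kleywegt 2023): for Lipschitz $f:\mathbb R^I\to\mathbb R$,

$$
\sup_{Q\in\mathcal B_k}\mathbb E^Qf=\inf_{\tau>0}\Big\{\frac{\tau\theta_k^p}p+\frac1{N_k}\sum_n\sup_r\Big[f(r)-\frac\tau p\|r-r_{nk}\|^p\Big]\Big\}. \tag{11}
$$

The second is the minimax theorem of Fan (1953). A minimum over a compact convex set commutes with a supremum over a convex set if the function is continuous and convex in the first variable and affine in the second.

**Proof of Proposition 1.** For any vector $w$,

$$
\sup_r\Big[-w'r-\frac\tau p\|r-r_{nk}\|^p\Big]=-w'r_{nk}+\psi_\tau(\|w\|_*).
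$$

A sum of positive parts is the maximum of the sums over subsets. Also, $\sum_k\nu_ku_k=\sum_j\mu_jv_j$ and $\nu_kb_{kj}=\mu_ja_{jk}$. Applying (11) to each ball therefore gives

$$
\Phi(z)=\sup_{P\in\mathcal B}\sum_j\mu_j\Big[v_j+\frac1\alpha\mathbb E^{P^j}(-x_j'r-v_j)^+\Big],\qquad
F_k(y,u)=u+\frac1\alpha\sup_{Q\in\mathcal B_k}\mathbb E^Q(-y'r-u)^+. \tag{12}
$$

Both functions are finite and convex, hence continuous.

Under any mixture of laws from the balls, $\mathbb E|y'r|\le C(1+\max_k\theta_k)$ for $y\in\mathcal X$. Every $\eta$-quantile of the loss has absolute value at most $\mathbb E|y'r|/\min\{\alpha,\eta\}$. We may thus restrict the thresholds in (1) to a compact interval of the stated size. The minimax theorem and (12) give the formulas for $J$ and $H$.

Inequality (4) now gives $V\ge V^{\rm f}$, and $J\le J^{\rm per}$ gives $V\le V^{\rm per}$. Finally, $H$ is a minimum of linear functions and hence concave. Since $\sum_j\mu_ja_j=\nu$, we obtain $V^{\rm per}\le V^0$. ∎

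**Proof of Theorem 1.** When $p=1$, the infimum in (2) is attained at $\tau=\max_S\|\sum_{j\in S}b_{kj}x_j\|_*$. Hence

$$
\Phi(z)=\sum_j\mu_j\Big[v_j+\frac1\alpha\mathbb E^{\hat P^j}(-x_j'r-v_j)^+\Big]+\frac1\alpha\sum_k\nu_k\theta_k\max_S\Big\|\sum_{j\in S}b_{kj}x_j\Big\|_*. \tag{13}
$$

Minimizing over $v$ gives (6). For long-only policies, $S=[K]$ is optimal because the norm is monotone on the nonnegative orthant.

Now fix a history-dependent policy $(\xi_t)$. Using expectations under the nominal laws, define

$$
x_j=\frac1{T\mu_j}\sum_{t<T}\mathbb E^{\hat P}\big[\xi_t\,\mathbb I_{\{s_t=j\}}\big]\in\mathcal X.
$$

Let $S_k$ attain the maximum in (6). Choose $d_k$ with $\|d_k\|=1$ and

$$
d_k'\sum_{j\in S_k}b_{kj}x_j=\Big\|\sum_{j\in S_k}b_{kj}x_j\Big\|_*.
$$

Define $P_k^\varepsilon\in\mathcal B_k$ by drawing from $\hat P_k$ and, independently with probability $\varepsilon$, subtracting $\theta_kd_k/\varepsilon$.

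Let $L=\max\{|\xi'r_{nk}|:\xi\in\mathcal X,\ k\in[K],\ n\in[N_k]\}$. If $\varepsilon<\min\{\alpha,\eta\}$, all loss quantiles under mixtures of the $P_k^\varepsilon$ lie in $[-L,L]$. For $|v|\le L$ and $\xi\in\mathcal X$,

$$
\mathbb E^{P^\varepsilon_k}(-\xi'r-v)^+\ge\mathbb E^{\hat P_k}(-\xi'r-v)^++\theta_k(d_k'\xi)^+-4L\varepsilon.
$$

Thus the CVaR of $\xi$ in regime $j$ is at least $h_j(\xi)-4L\varepsilon/\alpha$, where

$$
h_j(\xi)=\mathrm{CVaR}^{\hat P^j}(\xi)+\frac1\alpha\sum_ka_{jk}\theta_k(d_k'\xi)^+.
$$

Each $h_j$ is bounded and convex on $\mathcal X$. The laws of the history under $P^\varepsilon$ and $\hat P$ differ by at most $T\varepsilon$ in total variation. Letting $\varepsilon\to0$ and applying Jensen's inequality, the committed risk of $(\xi_t)$ is at least

$$
\sum_j\mu_jh_j(x_j)=\hat J(x)+\frac1\alpha\sum_k\nu_k\theta_k\sum_jb_{kj}(d_k'x_j)^+\ge J(x)\ge V.\qquad∎
$$

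**Proof of Theorem 2.** *Upper bound.* Nonnegative vectors $f_j$ satisfy $\|\sum_jf_j\|_*\ge\|(\|f_j\|_*)_j\|_*$. For a finite dual exponent this follows from superadditivity of the corresponding power, and for the maximum norm it is immediate.

Take $f_j=\mu_ja_{jk}x_j$ and $w_j=\mu_j\|x_j\|_*$. By (7), the penalty in (5) is at most $\kappa$ times the penalty in (6). Since $\hat J(x)\ge\hat V$ and $\kappa\ge1$,

$$
J^{\rm per}(x)-\hat V\le\kappa\,(J(x)-\hat V).
$$

Minimizing over $x$ and using $J(x^{\rm per})\le V^{\rm per}$ proves the bound.

*Sharpness.* Fix $\varepsilon\in(0,1)$ and positive integers $n_1,\dots,n_K,n$. Put

$$
w_j=\mu_jn_j^{-1/m},\qquad \gamma_j=(1-\varepsilon)\bar\theta_jn_j^{-1/m}/\alpha.
$$

For each $j$, create a group $E_j$ of $n_j$ assets and a group $G_j$ of $n$ assets. In regime $k$, all returns are zero with probability $\eta$. Otherwise each asset in $E_j$ loses

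$$
M\sum_l\big(a_{jl}-\mathbb I_{\{l=k\}}\big)^2,
$$

a multiple of the Brier (1950) score, and each asset in $G_j$ loses $\gamma_j$ more. These are empirical laws because $\eta$ is rational.

Losses are nonnegative and zero is an $\eta$-quantile. Nominal CVaR therefore equals expected loss divided by $\alpha$, which is linear in the portfolio. Under $\hat P^j$, an asset in $E_i$ has CVaR

$$
M\big(1-\|a_j\|_2^2+\|a_i-a_j\|_2^2\big).
$$

The rows are distinct, so we can choose $M$ with $M\|a_i-a_j\|_2^2\ge\gamma_j$ whenever $i\ne j$. In regime $j$, the assets of $E_j$ are then nominally optimal, and every other asset has excess CVaR at least $\gamma_j$.

Holding equal weights on $E_j$ in regime $j$ gives, by (6),

$$
0<V-\hat V\le\frac1\alpha\sum_k\theta_k\|(w_ja_{jk})_j\|_*.
$$

Next consider the period-by-period problem in regime $j$. A portfolio with total weight $t$ on $E_j$ has dual norm at least $tn_j^{-1/m}$. Its objective exceeds the nominal minimum by at least

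$$
(1-t)\gamma_j+\frac{t\gamma_j}{1-\varepsilon}\ge\gamma_j(1+\varepsilon t).
$$

Equal weights on $G_j$ give an excess of $\gamma_j+\bar\theta_jn^{-1/m}/\alpha$. Hence $t\to0$ as $n\to\infty$, uniformly over optimal portfolios. It follows that

$$
J(x^{\rm per})-\hat V\ge\hat J(x^{\rm per})-\hat V\ge(1-o(1))\frac{1-\varepsilon}\alpha\sum_jw_j\bar\theta_j.
$$

The directions of the vectors $(\mu_jn_j^{-1/m})_j$ are dense in the nonnegative orthant. Choose one that nearly attains (7), then take $\varepsilon$ small and $n$ large. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 1.** Fix $k$. Write $(y,u)=(Bz)_k$, $Y=\|y\|_*$, and $\ell_n=-y'r_{nk}-u$. Since $\mathbf 1'y=1$, Hölder's inequality gives $Y\ge I^{-1/m}$.

We have $\partial_\tau\psi_\tau(Y)=-(Y/\tau)^{p^*}/p$, which is at least $-\theta_k^p/p$ when $\tau\ge Y\theta_k^{1-p}$. The expression minimized in (3) is therefore nondecreasing on that range, and we may restrict its infimum to $\tau\le Y\theta_k^{1-p}$. For any such $\tau$,

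$$
\psi:=\psi_\tau(Y)\ge\theta_kY/p^*. \tag{14}
$$

Fix $S\subseteq[K]$, and put $\sigma=\sum_{j\in S}b_{kj}$ and $s=1-\sigma$. Then

$$
\sum_{j\in S}b_{kj}z_j-\sigma(Bz)_k=\sum_{j\in S}\sum_{i\notin S}b_{kj}b_{ki}(z_j-z_i),
$$

and the coefficients on the right sum to $\sigma s$. From $D(z)\le1$, $Y\ge I^{-1/m}$, and (14), we obtain

$$
\Big\|\sum_{j\in S}b_{kj}x_j\Big\|_*\le\sigma Y\Big(1+\frac s{2p}\Big),\qquad
\sum_{j\in S}b_{kj}(-x_j'r_{nk}-v_j)\le\sigma\ell_n+\frac{\sigma s\psi}{2p}.
$$

Because $p^*/p=p^*-1=1/(p-1)$ and $\sigma\le\exp(-s)$,

$$
\sigma^{p^*-1}\Big(1+\frac s{2p}\Big)^{p^*}\le\exp\Big(-\frac s{2p-2}\Big)\le\frac{2p-2}{2p-2+s}\le1-\frac s{2p}.
$$

Combining these estimates gives

$$
g^\tau_{nk}(S)\le\sigma\ell_n+\frac{\sigma s\psi}{2p}+\sigma\psi\Big(1-\frac s{2p}\Big)=\sigma(\ell_n+\psi)\le(\ell_n+\psi)^+.
$$

This holds for all $n$ and $S$ and all $\tau\le Y\theta_k^{1-p}$. The $k$th bracket in (2) is thus at most $F_k(y,u)$. Summing over $k$ gives the reverse of (4). ∎

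The next lemma describes the foresight solution. The value in part (a) is the known single-ball formula; we also need the optimal thresholds.

**Lemma 2.** *Let Assumption 1 hold, and put $\vartheta=\theta\alpha^{-1/p}$.*

*(a) For $p>1$, a pair $(y,u)$ minimizes $F_k$ on $\mathcal X\times\mathbb R$ if and only if $y$ solves (8) and $u=q+\vartheta\|y\|_*/p^*$, where $q$ is an $\eta$-quantile of $-y'r$ under $\hat P_k$.*

*(b) On $\mathcal X$, we have $\|y\|_*-\|e\|_*\ge c\|y-e\|_*^2$. Every solution of (8) satisfies $\|y-e\|_*\le C/\theta$.*

**Proof.** (a) Put $Y=\|y\|_*>0$ and $q_\tau=u-\psi_\tau(Y)$. Formula (3) becomes

$$
F_k(y,u)=\inf_{\tau>0}\Big\{\Big[q_\tau+\frac1\alpha\mathbb E^{\hat P_k}(-y'r-q_\tau)^+\Big]+\Big[\psi_\tau(Y)+\frac{\tau\vartheta^p}p\Big]\Big\}.
$$

The first bracket is at least $\mathrm{CVaR}^{\hat P_k}(y)$, with equality exactly when $q_\tau$ is an $\eta$-quantile. By Young's inequality, the second is at least $\vartheta Y$. Equality holds exactly at $\tau=Y\vartheta^{1-p}$, where $\psi_\tau(Y)=\vartheta Y/p^*$. The second bracket diverges as $\tau\to0$ or $\tau\to\infty$, so the infimum is attained. The characterization follows.

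(b) If $m=1$, then $\|y\|_\infty-1/I\ge\|y-e\|_1/(2I)$ on the budget hyperplane. This suffices because $\mathcal X$ is bounded.

If $1<m<\infty$, let $m^*$ be the dual exponent. The function $\sum_i|y_i|^{m^*}$ is strictly convex. At $e$, its gradient is parallel to $\mathbf 1$ and its Hessian is positive definite. This gives quadratic growth of the norm near $e$ within the hyperplane, and compactness extends the bound to $\mathcal X$.

Nominal CVaR is Lipschitz in $y$. Comparing a solution of (8) with $e$ yields $c\vartheta\|y-e\|_*^2\le C\|y-e\|_*$, which proves the last claim. ∎

**Proof of Theorem 3.** Let $y_k$ solve (8), and choose $u_k$ as in Lemma 2(a). Put $\bar u=\vartheta\|e\|_*/p^*$. Nominal quantiles are bounded, so Lemma 2 gives

$$
\|y_k-e\|_*\le C/\theta,\qquad |u_k-\bar u|\le C.
$$

Define $z=(x,v)=B^{-1}(y,u)$ and $\beta=\|B^{-1}\|_\infty$. Since $B^{-1}\mathbf 1=\mathbf 1$, we have $\beta\ge1$, $\mathbf 1'x_j=1$, and

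$$
\|x_j-e\|_*\le C\beta/\theta,\qquad|v_j-\bar u|\le C\beta.
$$

For $\theta\ge1$, these bounds imply $D(z)\le C\beta/\theta$. Once $\theta/\beta$ exceeds a suitable constant, every $x_j$ lies in $\mathcal X$ and $D(z)\le1$. Proposition 1 and Lemma 1 then give

$$
V^{\rm f}\le V\le J(x)\le\Phi(z)=\sum_k\nu_kF_k(y_k,u_k)=V^{\rm f}.
$$

For the last assertion, concavity of CVaR in the law gives, for every $P\in\mathcal B$ and $\xi\in\mathcal X$,

$$
\mathrm{CVaR}^{P^j}(\xi)\ge\sum_ka_{jk}\min_{y\in\mathcal X}\mathrm{CVaR}^{P_k}(y).
$$

Every history-dependent policy therefore has committed risk at least

$$
\sum_k\nu_k\sup_{P_k\in\mathcal B_k}\min_{y\in\mathcal X}\mathrm{CVaR}^{P_k}(y).
$$

This equals $V^{\rm f}$ by the minimax theorem, applied jointly to the portfolio and the bounded threshold in (12). ∎

**Proof of Proposition 2.** Suppose that $V=V^{\rm f}$, and let $z$ minimize $\Phi$ on $(\mathcal X\times\mathbb R)^K$ with $|v_j|\le C(1+\theta)$. By (4), each pair $(y_k,u_k)=(Bz)_k$ minimizes $F_k$. We use this in (a) and (b).

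(a) Let $k$ and $l$ be the two regimes. Their quantile intervals for $-e'r$ are a positive distance apart. By Lemma 2(b), replacing $e$ with $y_k$ or $y_l$ changes every sample loss by at most $C/\theta$, and so moves the endpoints of these intervals by at most $C/\theta$. For large $\theta$, the quantiles in Lemma 2(a) thus satisfy $|q_k-q_l|\ge c$.

For the chain (9), $(Bz)_k-(Bz)_l=\lambda(z_k-z_l)$. Consequently,

$$
c\le|q_k-q_l|\le|u_k-u_l|+\frac\vartheta{p^*}\|y_k-y_l\|_*\le C\lambda\theta.
$$

(b) Choose $\gamma\in\mathbb R^K$ outside the range of $B$, and let $\hat P_k=\delta_{-\gamma_k\mathbf 1}$. Every portfolio has nominal loss $\gamma_k$ in regime $k$. By Lemma 2, the only minimizer of $F_k$ is $(e,\gamma_k+\bar u)$, where $\bar u=\vartheta\|e\|_*/p^*$. The identity $V=V^{\rm f}$ would give $\gamma=B(v-\bar u\mathbf 1)$, a contradiction.

(c) Use the same laws, now with distinct $\gamma_k$. Then $V^{\rm f}=\sum_k\nu_k\gamma_k+\theta\|e\|_*/\alpha$. Taking $S=[K]$ shows that the penalty in (6) is at least $\theta\|e\|_*/\alpha$.

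The term $\hat J$ does not depend on the policy. CVaR is at least the mean loss, with strict inequality when the loss is not constant. The row with two positive entries therefore gives $\hat J>\sum_k\nu_k\gamma_k$, so $V>V^{\rm f}$. ∎

**Proof of Theorem 4.** In a uniformly drawn period, the current and next regimes are $(j,k)$ with probability $\mu_ja_{jk}$. Applying (1), (12), and the minimax theorem with a single threshold gives

$$
\bar V=\min_{x\in\mathcal X^K,\ v\in\mathbb R}\Phi(x,v\mathbf 1),\qquad
\bar V^{\rm f}=\min_{y\in\mathcal X^K,\ v\in\mathbb R}\sum_k\nu_kF_k(y_k,v).
$$

By (4), $\bar V\ge\bar V^{\rm f}$. For $p=1$, the second objective is

$$
v+\frac1\alpha\sum_k\nu_k\mathbb E^{\hat P_k}(-y_k'r-v)^++\frac\theta\alpha\sum_k\nu_k\|y_k\|_*. \tag{15}
$$

Let $y$ be optimal. Compare it with $(e,\dots,e)$ at the same threshold and use the quadratic growth in Lemma 2(b). This gives

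$$
c\theta\sum_k\nu_k\|y_k-e\|_*^2\le C\sum_k\nu_k\|y_k-e\|_*.
$$

Hence $\max_k\|y_k-e\|_*\le C/\theta$, with $C$ now depending on $\nu$.

Put $x=B^{-1}y$. When $\theta/\|B^{-1}\|_\infty$ is large enough, every $x_j$ is feasible and positive. Moreover, the loss of each sample under every $x_j$ and $y_k$ lies on the same side of $v_0$ as its loss under $e$. By (10), $v_0$ then minimizes (15) at $y$. Agreement of signs also gives

$$
\sum_jb_{kj}(-x_j'r_{nk}-v_0)^+=(-y_k'r_{nk}-v_0)^+.
$$

Positivity makes the maximum in (13) equal to $\|y_k\|_*$. Thus $\Phi(x,v_0\mathbf 1)$ equals (15) at $(y,v_0)$, which is $\bar V^{\rm f}$. ∎

**Proof of Proposition 3.** (a) Concavity gives $H(a_j)\ge\lambda H(\delta_j)+(1-\lambda)H(\pi)$. Averaging with weights $\pi_j$ proves the inequality.

Suppose that the minimizer $z^0$ is unique. The minimum defining $H$ is over a fixed compact set by Proposition 1, so its minimizers converge to $z^0$ as $w\to\pi$. Evaluating the objective at $z^0$ and at these minimizers gives

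$$
H(a_j)=H(\pi)+\lambda\big(F_j(z^0)-H(\pi)\big)+o(\lambda).
$$

The linear terms average to zero.

(b) Let $z^0=(x^0,v^0)$ minimize $\sum_k\pi_kF_k$, with $x^0$ at distance $d>0$ from the boundary of $\mathcal X$. Let $z_k^{\rm f}$ minimize $F_k$, and put $\bar z=\sum_k\pi_kz_k^{\rm f}$. Measuring distances in $\|\cdot\|_*$, define

$$
c_0=1\big/\max\{1,\ D(z^{\rm f}),\ 2\,\mathrm{diam}(\mathcal X)/d\},\qquad t=c_0\lambda,
$$

$$
z_j=(1-t)z^0+t\bar z+c_0(z_j^{\rm f}-\bar z).
$$

Then $\mathbf 1'x_j=1$ and $\|x_j-x^0\|_*\le2c_0\,\mathrm{diam}(\mathcal X)\le d$, so the policy is feasible. Also,

$$
D(z)=c_0D(z^{\rm f})\le1,\qquad (Bz)_k=(1-t)z^0+tz_k^{\rm f}.
$$

Lemma 1 and convexity of the $F_k$ give $V\le\Phi(z)\le(1-t)V^0+tV^{\rm f}$, which is the claim. ∎
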